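# From point estimation to Bayesian inference via integration by parts

Claude

*Autonomous unpublished manuscript*

Running title: Refinement Operators and Stein's Identity

## Abstract

Gibson and Hambly showed that repeated application of a data-augmentation operator turns the sample mean into an explicit pseudo-Bayesian posterior. Their proof approximates each data-augmentation chain by a diffusion and then interchanges two limits. We give a shorter proof that uses neither diffusions nor stochastic calculus. The measures in the theorem are characterised by an integration-by-parts identity, and a single step of the chain in equilibrium passes this identity from each stage of the construction to the next. The assumptions on the model are unchanged, and the restriction $n>C/\sqrt2$ on the sample size is relaxed to $n>C/2$, where $C$ is the growth constant of the variance function.

Keywords: Bayesian inference, generalised data augmentation, stationary distributions, Stein's identity.

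## 1 Introduction

Let $x_n=(y_1,\dots,y_n)$ be an i.i.d. sample from a law $\nu_\theta$ whose mean $\theta$ ranges over an interval $\mathcal K=(l,r)$, where $-\infty\le l<r\le\infty$. A *system of inferences* $\Theta=\{p_{x_n}\}$ attaches a probability measure on $\mathcal K$ to every sample. Building on [6], Gibson and Hambly [5] study a refinement operator $\Psi$ on such systems. Their main result, Theorem 3.4 of [5], computes the orbit of the point estimator $\{\delta_{\bar x_n}\}$ under $\Psi$. If $\sigma^2(\theta)$ is the variance of $\nu_\theta$, the orbit converges to the posterior formed from the prior $\sigma^{-2}(\theta)d\theta$ and Wedderburn's quasi-likelihood [11]. The normal case is in [6].

The only proof of the general case known to us is that of [5]. It constructs a stochastic differential equation for each stage and bounds its moments by Itô calculus. It then represents draws from the previous stage by stochastic integrals and applies a functional limit theorem from [4]. Finally it passes from convergence of paths to convergence of stationary laws.

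The definition of $\Psi$, however, involves only stationary laws, and there are established ways of studying these directly. Stein [10] characterised densities of the relevant form by integration by parts, and Döbler [3] developed the corresponding theory for exchangeable pairs on an interval. Röllin [9] observed that it suffices to expand $\mathbb E[h(X')-h(X)]=0$ for a pair with equal laws. Braverman, Dai and Miyazawa [1] avoid an interchange of limits for queueing networks by taking limits in the stationarity equation itself. We borrow these ideas. What we add is that the same identity both identifies the output of $\Psi$ and supplies every estimate needed on its input. We also give two short test-function arguments to deal with a finite endpoint.

Section 2 recalls the operator and Section 3 states the result, Theorem 3.3. The proof is in Section 4, with two auxiliary lemmas proved in the appendix. Section 5 compares it with the original argument.

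## 2 Generalised data augmentation

Given a system $\Theta$, a sample $x_n$ and $m\in\mathbb N$, define a Markov kernel $P_{x_n,m,\Theta}$ on $\mathcal K$ as follows. From the state $\theta$, extend $x_n$ to a sample $x_{n+m}$ by $m$ independent draws from $\nu_\theta$, and choose the next state from $p_{x_{n+m}}$. The refined system $\Theta\Psi$ assigns to $x_n$ the measure

$$\lim_{m\to\infty}\ \lim_{k\to\infty}\ p_{x_n}[P_{x_n,m,\Theta}]^k, \tag{1}$$

provided these weak limits exist, the inner one for all large $m$. Only samples of size at least $n$ enter (1), so $\Psi$ also acts on systems restricted to sample sizes $n\ge n_0$.

For a measure $\rho$ and a kernel $P$ we write $\rho(h)=\int h\,d\rho$ and $Ph(x)=\int h(y)P(x,dy)$.

## 3 Moment-based estimators and fixed points

The setting is that of [5]. Observations lie in the closure $\bar{\mathcal K}$ of $\mathcal K$ in $\mathbb R$, and only samples with $\bar x_n\in\mathcal K$ are considered. Augmentation preserves this property. The map $\theta\mapsto\nu_\theta(A)$ is continuous for every Borel set $A\subset\mathcal K$. Let $f$ and $g$ be primitives of $\sigma^{-2}(\theta)$ and $\theta\sigma^{-2}(\theta)$, and let $S$ be a primitive of $\exp\{-2n(\bar x_nf-g)\}$. The following are Assumptions 3.1 and 3.3 of [5].

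**Assumption 3.1.**

1. *The function $\sigma^2$ is locally Lipschitz on $\mathcal K$.*
2. *There is a constant $C$ with $0<\sigma^2(\theta)\le C(1+\theta^2)$ on $\mathcal K$.*
3. *For each compact $J\subset\mathcal K$ there is an $s>2$ with $\sup_{\theta\in J}\int|y-\theta|^s\nu_\theta(dy)<\infty$.*
4. *$S(l)=-\infty$ and $S(r)=\infty$.*

**Assumption 3.2.** *Let $M(\theta,\cdot)$ be the law of $(n\bar x_n+Y_1+\dots+Y_m)/(n+m)$, where the $Y_j$ are independent with law $\nu_\theta$. For all large $m$, the kernel $M$ is $\psi$-irreducible and aperiodic.*

**Theorem 3.3.** *Let $n_0>C/2$, restrict all systems to samples of size $n\ge n_0$, and suppose that Assumptions 3.1 and 3.2 hold for these samples. Put $\Theta_0=\{\delta_{\bar x_n}\}$ and $c_i=2-2^{-(i-1)}$. Then $\Theta_i=\Theta_{i-1}\Psi$ exists for every $i\ge1$ and consists of the probability measures*

$$p_{x_n,i}(d\theta)\propto\frac1{\sigma^2(\theta)}\exp\Big\{\frac{2n}{c_i}\big(f(\theta)\bar x_n-g(\theta)\big)\Big\}d\theta .$$

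*As $i\to\infty$ these converge in total variation to*

$$p_{x_n,\infty}(d\theta)\propto\frac1{\sigma^2(\theta)}\exp\big\{n\big(f(\theta)\bar x_n-g(\theta)\big)\big\}d\theta,$$

*and the system $\Theta_\infty=\{p_{x_n,\infty}\}$ is fixed by $\Psi$.*

Theorem 3.4 of [5] follows on taking $n_0$ to be the least integer exceeding $C/\sqrt2$.

**Example 3.4.** The gamma law with shape $3/4$ and mean $\theta$ has $\sigma^2(\theta)=4\theta^2/3$. It satisfies the assumptions with $C=4/3$, so $n=1$ already lies in the range $n>C/\sqrt2$. Here $p_{x_1,2}(d\theta)\propto\theta^{-3}e^{-y_1/\theta}d\theta$ has infinite variance. Uniform second-moment bounds on the stationary laws are therefore not available throughout that range, and we use a moment of order slightly above one.

## 4 Proof of Theorem 3.3

Write $\langle\theta\rangle=(1+\theta^2)^{1/2}$. For $t>0$ and $z\in\mathcal K$ put

$$w_{t,z}(\theta)=\exp\Big\{-\frac1t\int_z^\theta\frac{u-z}{\sigma^2(u)}du\Big\},\qquad Q_t(z,d\theta)\propto\frac{w_{t,z}(\theta)}{\sigma^2(\theta)}d\theta, \tag{2}$$

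and let $Q_0(z,\cdot)=\delta_z$. Since $w_{t,z}\propto\exp\{(zf-g)/t\}$, all the measures in the theorem belong to this family. The first lemma is Stein's identity for the family, together with its converse (cf. [10, 3]). It is proved in the appendix.

**Lemma 4.1.** *Let $t>0$ and $z\in\mathcal K$.*

*(1) $Q_t(z,\cdot)$ is a well-defined probability measure, continuous in $(t,z)$ in total variation.*

*(2) Suppose $t\le1/(8C)$ and $X\sim Q_t(z,\cdot)$. For every $\phi\in C^1(\mathbb R)$ with $\phi'(\theta)=O(\langle\theta\rangle)$,*

$$\mathbb E[(X-z)\phi(X)]=t\,\mathbb E[\sigma^2(X)\phi'(X)]. \tag{3}$$

*Moreover,*

$$\mathbb E|X-z|^3\le(8Ct)^{3/2}\langle z\rangle^3. \tag{4}$$

*(3) If an integrable random variable $X$ with values in $\bar{\mathcal K}$ satisfies (3) whenever $\phi'\in C_c^\infty(\mathcal K)$, then $X\sim Q_t(z,\cdot)$. Here $\sigma^2\phi'$ is taken to be zero at the endpoints.*

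Equations (3) and (4) hold trivially when $t=0$. The theorem reduces to the following statement.

**Proposition 4.2.** *For $0\le\tau\le1$ let $\Theta^{(\tau)}=\{Q_{\tau/n}(\bar x_n,\cdot)\}$. Then $\Theta^{(\tau)}\Psi=\Theta^{((1+\tau)/2)}$.*

Indeed, $\Theta_0=\Theta^{(0)}$, so induction gives $\Theta_i=\Theta^{(\tau_i)}$ with $\tau_i=1-2^{-i}=c_i/2$. By Lemma 4.1(1) these systems converge to $\Theta^{(1)}=\Theta_\infty$, which is fixed by $\Psi$.

To prove the proposition, fix $\tau$ and $x_n$, and write $\bar x=\bar x_n$, $N=n+m$ and $Q=Q_{\tau/N}$. Throughout, $m$ is large, and $B$ denotes a constant that may change between lines but does not depend on $m$ or on the state of the chain.

The data-augmentation kernel is $MQ$. It moves from $\theta$ to the augmented mean $Z\sim M(\theta,\cdot)$ and then draws from $Q(Z,\cdot)$. For the first of these moves,

$$N\,\mathbb E_\theta(Z-\theta)=n(\bar x-\theta),\qquad N\,\mathbb E_\theta(Z-\theta)^2=\frac mN\sigma^2(\theta)+\frac{n^2}N(\bar x-\theta)^2. \tag{5}$$

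A drift estimate, given in the appendix, takes care of the inner limit in (1).

**Lemma 4.3.** *For all large $m$, $MQ$ has a stationary law $\pi_m$, and $\rho(MQ)^k\to\pi_m$ as $k\to\infty$ for every initial law $\rho$. Let*

$$X\sim\pi_m,\qquad Z\sim M(X,\cdot),\qquad X'\sim Q(Z,\cdot)$$

*be one step in equilibrium. There is an $\alpha>1$, independent of $m$, such that $\mathbb E\langle X\rangle^\alpha+\mathbb E\langle Z\rangle^\alpha\le B$.*

In particular $(\pi_m)$ is tight on $\bar{\mathcal K}$. Pass to any subsequence along which $\pi_m\to\pi$ weakly on $\bar{\mathcal K}$. By uniform integrability, integrals of continuous functions of linear growth also converge. It remains to show that $\pi=Q_{(1+\tau)/(2n)}(\bar x,\cdot)$. Since this measure is carried by $\mathcal K$, the whole sequence then converges to it weakly on $\mathcal K$.

### 4.1 One step in equilibrium

Let $\mathcal H$ be the set of $h\in C^2(\mathbb R)$ for which $h''$ is Lipschitz with compact support. Let $\mathcal H_0$ be the subset for which this support lies in $\mathcal K$. For $h\in\mathcal H$, the errors in the tangent and trapezoid rules are

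$$R_h(x,y)=h(y)-h(x)-(y-x)h'(x),$$

$$T_h(x,y)=h(y)-h(x)-\tfrac12(y-x)\big(h'(x)+h'(y)\big).$$

They satisfy

$$|R_h(x,y)|\le B\frac{|y-x|^2}{\langle x\rangle},\qquad |T_h(x,y)|\le B\frac{|y-x|^3}{\langle x\rangle^2}. \tag{6}$$

For $x$ in a bounded set these are the usual error bounds. For large $|x|$, both errors vanish if $|y-x|<|x|/2$, because $h$ is then affine between $x$ and $y$. Otherwise both are at most $2\|h'\|_\infty|y-x|$, which again gives (6).

Apply the tangent rule and (5) to the first half of the step. To the second half apply the trapezoid rule and, conditionally on $Z$, the identity (3) with $\phi=\frac12(h'(Z)+h')$. This gives

$$N\,\mathbb E[h(Z)-h(X)]=n\,\mathbb E[(\bar x-X)h'(X)]+N\,\mathbb ER_h(X,Z),$$

$$N\,\mathbb E[h(X')-h(Z)]=\frac\tau2\,\mathbb E[\sigma^2(X')h''(X')]+N\,\mathbb ET_h(Z,X').$$

By (4), (6) and Lemma 4.3, the last term is at most $BN^{-1/2}\mathbb E\langle Z\rangle=O(N^{-1/2})$ in absolute value. Since $X$ and $X'$ both have law $\pi_m$, the left-hand sides sum to zero. Hence, for every $h\in\mathcal H$,

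$$N\,\mathbb ER_h(X,Z)+\frac\tau2\pi_m(\sigma^2h'')=n\,\mathbb E[(X-\bar x)h'(X)]+O(N^{-1/2}). \tag{7}$$

Define

$$Lh(\theta)=n(\bar x-\theta)h'(\theta)+\frac{1+\tau}2\sigma^2(\theta)h''(\theta).$$

By Lemma 4.1(3) with $\phi=h'$, the proposition will follow once we show that

$$\pi(Lh)=0\quad\text{for all }h\in\mathcal H_0. \tag{8}$$

The next lemma shows that only steps starting near a finite endpoint could make (8) fail. Let $D_\epsilon$ be the set of points of $\mathcal K$ at distance less than $\epsilon$ from a finite endpoint.

**Lemma 4.4.** *For $h\in\mathcal H_0$ and all sufficiently small $\epsilon>0$,*

$$-\pi(Lh)=\lim_{m}N\,\mathbb E[R_h(X,Z);\,X\in D_\epsilon]. \tag{9}$$

*In particular, (8) holds if*

$$\lim_{\epsilon\to0}\limsup_m\pi_m(\sigma^21_{D_\epsilon})=0. \tag{10}$$

*Proof.* Put $e_m(\theta)=N\,\mathbb E_\theta R_h(\theta,Z)-\frac12\sigma^2(\theta)h''(\theta)$. Equation (7) says that $\pi_m(e_m+Lh)\to0$. As $Lh$ is continuous on $\bar{\mathcal K}$ with linear growth, $\pi_m(e_m)\to-\pi(Lh)$.

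Let $J\subset\mathcal K$ be compact, and take $s$ from Assumption 3.1(3), reduced if necessary so that $2<s\le3$. The Marcinkiewicz–Zygmund inequality [2, Section 10.3] gives

$$\mathbb E\Big|\sum_{j=1}^m\xi_j\Big|^s\le B_sm^{s/2}\,\mathbb E|\xi_1|^s$$

for centred i.i.d. variables $\xi_j$. Thus $N\,\mathbb E_\theta|Z-\theta|^s\to0$ uniformly on $J$. Since $h''$ is bounded and Lipschitz,

$$\big|R_h(\theta,Z)-\tfrac12h''(\theta)(Z-\theta)^2\big|\le B|Z-\theta|^s.$$

With (5), this shows that $e_m\to0$ uniformly on $J$.

On all of $\mathcal K$, (5) and (6) give $|e_m(\theta)|\le B\langle\theta\rangle$. By Lemma 4.3, the set $\{|\theta|>u\}$ therefore contributes at most $Bu^{1-\alpha}$ to $\pi_m(|e_m|)$. The set $(\mathcal K\setminus D_\epsilon)\cap[-u,u]$ is compact, so the contribution of $\mathcal K\setminus D_\epsilon$ tends to zero. For small $\epsilon$ we have $h''=0$ on $D_\epsilon$, and (9) follows.

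Finally, (5), (6) and (9) give $|\pi(Lh)|\le B\limsup_m\pi_m(\sigma^21_{D_\epsilon})$, with $B$ independent of $\epsilon$. □

If $\mathcal K=\mathbb R$, then $D_\epsilon$ is empty. If $\mathcal K$ is bounded, then $\int(y-l)(r-y)\nu_\theta(dy)\ge0$, that is, $\sigma^2(\theta)\le(\theta-l)(r-\theta)$. In both cases (10) holds and the proof is complete. By reflection we may assume from now on that $\mathcal K=(l,\infty)$ with $l$ finite.

### 4.2 The half-line: the case $\tau=0$

We build cut-off functions from $S$, as in the classical recurrence tests for diffusions (see [7]). Rescale $S$ so that $S'=1/w_{1/(2n),\bar x}$. Then $S'\ge1$, $S'(\bar x)=1$, $S''(\bar x)=0$ and $LS=0$. Consequently

$$W(\theta)=\int_{\theta\wedge\bar x}^{\bar x}(S'(u)-1)\,du$$

is non-negative, vanishes on $[\bar x,\infty)$, has a locally Lipschitz second derivative, and satisfies $LW=n(\bar x-\theta)_+$.

By Assumption 3.1(4), $W(\theta)\to\infty$ as $\theta\downarrow l$. The function $h_k=(1-W/k)_+^3$ therefore vanishes near $l$ and, extended by zero, belongs to $\mathcal H_0$. In the chain rule for $Lh_k$ the term in $(W')^2$ is non-negative, so

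$$Lh_k\ge-\frac3k(1-W/k)_+^2\,LW\ge-\frac{3n(\bar x-l)}k. \tag{11}$$

Now let $h\in\mathcal H_0$. Subtracting an affine function changes neither $R_h$ nor, by (9), $\pi(Lh)$. We may thus suppose that $h=0$ on $(-\infty,a]$ for some $a>l$. Fix $\eta>0$. The function $h$ has linear growth, and $h_k\to1$ uniformly on $[a,\infty)$. Hence there is an $A_\eta$ such that, for all large $k$,

$$|h(z)|\le A_\eta h_k(z)+\eta(z-a)_+^2,\qquad z\in\mathbb R.$$

Given such a $k$, take $\epsilon<a-l$ so small that $h_k=0$ on $D_\epsilon$. For $X\in D_\epsilon$ we have $R_h(X,Z)=h(Z)$ and $R_{h_k}(X,Z)=h_k(Z)$, so

$$|R_h(X,Z)|\le A_\eta R_{h_k}(X,Z)+\eta(Z-X)^2.$$

Applying (9) to both $h$ and $h_k$, and then (5) and (11), we obtain

$$|\pi(Lh)|\le\frac{3A_\eta n(\bar x-l)}k+\eta\sup_{l<\theta<a}\sigma^2(\theta).$$

The supremum is finite by Assumption 3.1(2). Letting $k\to\infty$ and then $\eta\to0$ proves (8).

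### 4.3 The half-line: the case $\tau>0$

Choose $h\in\mathcal H$ with $h'(l)=0$ and $h''(\theta)=(2-|\theta-l|/\epsilon)_+$. Then $R_h\ge0$ by convexity, $h''\ge1_{D_\epsilon}$ and $|h'|\le2\epsilon$. Equation (7) gives

$$\frac\tau2\limsup_m\pi_m(\sigma^21_{D_\epsilon})\le2n\epsilon\,\limsup_m\mathbb E|X-\bar x|.$$

By Lemma 4.3 the right-hand side is $O(\epsilon)$, so (10) holds. This completes the proof of Proposition 4.2 and of Theorem 3.3. □

## 5 Discussion

The induction over stages, the moment formulae (5), the $s$-th moment estimate for the augmented mean and the use of a drift condition all come from [5]. The saving lies in the treatment of the draw from the previous system and of the limit in $m$.

In [5] that draw is approximated by running an auxiliary diffusion, and the resulting stochastic integral must be estimated. Here the trapezoid rule puts its contribution in exactly the form evaluated by (3). Because (7) already concerns stationary laws, no limits have to be interchanged. We therefore need no existence or uniqueness theory for stochastic differential equations, no Itô calculus, no functional limit theorem and no mixing rates uniform in $m$. Beyond basic analysis and measure theory, the proof quotes only the Marcinkiewicz–Zygmund inequality and the ergodic theorem for a single chain (Theorem A.1).

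The argument does not give the convergence of paths in Theorem 4.1 of [5]. That result is relevant to the second operator $\Phi$ studied there, but it is not part of the main theorem.

## A Proofs of Lemmas 4.1 and 4.3

*Proof of Lemma 4.1.* Write $w=w_{t,z}$, so that $0<w\le1$ and

$$t\sigma^2(\theta)w'(\theta)=-(\theta-z)w(\theta). \tag{12}$$

The function $w$ tends to zero at both ends of $\mathcal K$. At an infinite end, Assumption 3.1(2) gives $w(\theta)=O(|\theta|^{-1/(Ct)})$. Near a finite end $\sigma^{-2}$ is not integrable, since otherwise $f$, $g$ and $S$ would be bounded there, contrary to Assumption 3.1(4). So the integral in (2) diverges there too.

(1) By (12), $\int|\theta-z|\sigma^{-2}w\,d\theta=t\int|w'|\,d\theta=2t$. Hence $\sigma^{-2}w$ is integrable. If $t\le t_1$ and $z\in[z_0,z_1]\subset\mathcal K$, then

$$w_{t,z}\le w_{t_1,z_0}+1_{[z_0,z_1]}+w_{t_1,z_1}.$$

By dominated convergence $\sigma^{-2}w_{t,z}$ is continuous in $L^1$ as a function of $(t,z)$, which proves the claim.

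(2) On a compact interval $[a,b]\subset\mathcal K$, (12) gives

$$\int_a^b(\theta-z)\phi\,\sigma^{-2}w\,d\theta=t\int_a^b\phi'w\,d\theta-t\big[\phi w\big]_a^b.$$

Let $[a,b]$ increase to $\mathcal K$. Since $w=O(|\theta|^{-8})$ at an infinite end, the right-hand side converges to the finite limit $t\int\phi'w\,d\theta$. The choice $\phi(\theta)=(\theta-z)|\theta-z|$ shows that $\kappa^3=\mathbb E|X-z|^3$ is finite. Then (3) follows for every admissible $\phi$ by dominated convergence.

With the same choice of $\phi$, the bound $\sigma^2(X)\le2C(\langle z\rangle^2+(X-z)^2)$ yields

$$\kappa^3=2t\,\mathbb E[\sigma^2(X)|X-z|]\le4Ct\big(\langle z\rangle^2\kappa+\kappa^3\big).$$

As $4Ct\le1/2$, we get $\kappa^2\le8Ct\langle z\rangle^2$, which is (4).

(3) Let $\rho$ be the law of $X$, and put $G(a)=\mathbb E[X-z;\,X>a]$ for $a\in\mathcal K$. Taking $\phi=1$ gives $\mathbb EX=z$. By Fubini's theorem the left-hand side of (3) is then $\int\phi'(a)G(a)\,da$. Since $\phi'\in C_c^\infty(\mathcal K)$ is arbitrary,

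$$t\sigma^2(a)\rho(da)=G(a)\,da\quad\text{on }\mathcal K.$$

Substituting this in the definition of $G$ shows that $G$ is locally absolutely continuous and solves (12). So $G$ is a multiple of $w$, and it tends to zero at both ends. At finite ends we have $G(l+)=(z-l)\rho\{l\}$ and $G(r-)=(r-z)\rho\{r\}$. Thus $\rho$ is carried by $\mathcal K$ and has density proportional to $\sigma^{-2}w$. □

For Lemma 4.3 we use the following standard result [8, Theorems 6.0.1, 14.3.7 and 15.0.1]. A kernel is *strong Feller* if it maps bounded Borel functions to continuous functions.

**Theorem A.1** (Meyn and Tweedie). *Let $P$ be a strong Feller, $\psi$-irreducible, aperiodic Markov kernel on a closed interval of $\mathbb R$. Suppose that $PV\le(1-\beta)V+\gamma$, where $0<\beta<1$, $\gamma<\infty$, and $V\ge1$ is continuous with compact sublevel sets. Then $P$ has a stationary law $\mu$, $\mu(V)\le\gamma/\beta$, and $\rho P^k\to\mu$ in total variation for every initial law $\rho$.*

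*Proof of Lemma 4.3.* We apply Theorem A.1 to the chain of augmented means. Its kernel is $QM$, and it lives on

$$\mathcal K_m=\{(n\bar x+my)/N:y\in\bar{\mathcal K}\},$$

an interval that is closed in $\mathbb R$ and contained in $\mathcal K$.

If $\tau>0$, then $QM$ is strong Feller by Lemma 4.1(1). Each $Q(z,\cdot)$ has a positive density on $\mathcal K$, so the measures $QM(z,\cdot)$ all have the same null sets. This gives irreducibility and aperiodicity.

If $\tau=0$, then $QM=M$. Irreducibility and aperiodicity on $\mathcal K_m$ follow from Assumption 3.2, because $M(\theta,\mathcal K_m)=1$ for all $\theta$. For the strong Feller property, note that the masses of $\nu_\theta$ at the finite endpoints are continuous in $\theta$: they can be solved for from the total mass and, if there are two of them, the mean. So $\nu_\theta(A)$ is continuous for every Borel $A\subset\bar{\mathcal K}$. By Egorov's theorem, $\nu_{\theta_j}(\phi_j)\to\nu_\theta(\phi)$ whenever $\theta_j\to\theta$ and $\phi_j\to\phi$ boundedly and pointwise. Integrating out $Y_1,\dots,Y_m$ one at a time now shows that $M$ is strong Feller.

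For the drift condition, use $n>C/2$ to choose $\delta$ with $0<4\delta<2n-C$. Choose $\alpha\in(1,2]$ with $2C(\alpha-1)\le\delta$, and put $V(\theta)=\langle\theta\rangle^\alpha$. By (5) there is a $b>0$ such that, for all large $m$ and all $\theta\in\mathcal K$,

$$N\big(\mathbb E_\theta\langle Z\rangle^2-\langle\theta\rangle^2\big)\le2n\theta(\bar x-\theta)+C\langle\theta\rangle^2+\frac{n^2}N(\bar x-\theta)^2\le b-4\delta\langle\theta\rangle^2.$$

The concave function $u\mapsto u^{\alpha/2}$ lies below its tangent at $\langle\theta\rangle^2$, so

$$MV\le V+\frac{\alpha}{2N}\langle\theta\rangle^{\alpha-2}\big(b-4\delta\langle\theta\rangle^2\big)\le\Big(1-\frac\delta N\Big)^2V+\frac bN. \tag{13}$$

Next, $V$ is convex, so $V(y)-V(z)\le(y-z)V'(y)$. Also

$$\sigma^2V''\le C\alpha\langle\theta\rangle^{\alpha-2}\big(1+(\alpha-1)\theta^2\big)\le2C+\delta V.$$

The function $QV$ is finite by (4), and (3) with $\phi=V'$ gives $QV-V\le(2C+\delta QV)/N$. Equivalently,

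$$\Big(1-\frac\delta N\Big)QV\le V+\frac{2C}N. \tag{14}$$

Together, (13) and (14) give $QMV\le(1-\delta/N)V+(b+2C)/N$.

Theorem A.1 now provides a stationary law $\mu_m$ for $QM$ with $\mu_m(V)\le(b+2C)/\delta$. The law $\pi_m=\mu_mQ$ is stationary for $MQ$, and

$$\rho(MQ)^{k+1}=(\rho M)(QM)^kQ\to\pi_m$$

for every $\rho$. In equilibrium $Z$ has law $\pi_mM=\mu_m$, and (14) bounds $\pi_m(V)$ uniformly in large $m$. □
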